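\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
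\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Inference after marginal screening in partially linear regression with latent factors, without sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional regressions are often fitted to covariates that were picked, on the same data, for their marginal association with the response. We show that in the factor-adjusted partially linear model the resulting selection bias can be removed without holding out data, adding noise or knowing the screening rule. It suffices to divide the Lasso pilot by its $R^2$ before debiasing. We assume Gaussian idiosyncratic components and errors, pervasive factors and a sparse idiosyncratic precision matrix among the retained covariates, and uniformly small coefficients, of which a fixed set of $o(\sqrt n)$ carries an $R^2$ bounded away from zero. Under explicit growth conditions, the new estimator obeys a high-dimensional central limit theorem conditionally on the marginal statistics of all candidate covariates. Multiplier bootstrap intervals are therefore asymptotically valid after any rule based on these statistics. They are longer than the usual intervals by the factor $1/R$, and we prove that no interval valid for all such rules can guarantee a smaller factor. We also locate, up to a logarithm, the limit of the phenomenon. With $s$ equal coefficients, root-$n$ intervals of this kind exist when the rows of the precision matrix have far fewer than $\sqrt s$ nonzero entries, and do not exist when they may have far more.
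\end{abstract}

\section{Introduction}

In genomic studies the covariates that enter a regression are usually the survivors of a screening step. The birth weight analysis of Shi, Hao, Tang and Guo (2025) is a typical case. Of 24,539 loci, the 200 with the largest Pearson correlation with the response are kept, and their significance is then tested on the same 65 subjects. The theory behind the test treats the covariates as fixed in advance. Screening, however, favours covariates whose noise happens to resemble the response, and an estimator computed afterwards inherits this winner's curse. This raises the question of how much valid inference is still possible once the whole sample has been used for screening.

We study the question in the factor-adjusted partially linear model of Shi et al.\ (2025), written for all $N$ candidate covariates as
\begin{align}
Y&=x^\top\beta_0+g_0(z)+\varepsilon, \label{model}\\
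x&=m(z)+Bf+u. \label{factor}
\end{align}
Here $z\in[0,1]$ is observed, $g_0$ and $m(z)=\E(x\mid z)$ are unknown functions, $f\in\mathbb R^K$ contains the latent factors, and $u\in\mathbb R^N$ is the idiosyncratic component, with covariance matrix $\Sigma$. We observe $n$ independent copies of $(Y,x,z)$. A screening rule retains a set $S$ of $p$ covariates, and only these need be available afterwards.

Two lines of research bear on the problem. For prespecified covariates, the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014) has been adapted to latent factors by Guo, \'Cevid and B\"uhlmann (2022), Fan, Lou and Yu (2024) and Shi et al.\ (2025). Work on screening itself (Fan and Lv, 2008; Fan, Ke and Wang, 2020) mainly asks whether the active covariates survive. The second line is inference after selection. Sample splitting (Wasserman and Roeder, 2009) and randomization (Tian and Taylor, 2018; Rasines and Young, 2023) give root-$n$ intervals, but must be arranged before screening and change its outcome. Conditioning on the selection event (Lee and Taylor, 2014; Andrews, Kitagawa and McCloskey, 2024) needs the exact rule, and can give intervals of infinite expected length (Kivaranovic and Leeb, 2021). Simultaneous inference (Berk et al., 2013) needs no rule, but covering all candidates costs a factor of order at least $\sqrt{\log N}$. We know of no method for this problem that leaves the screening untouched, ignores the rule, and gives conditional coverage at the root-$n$ rate.

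The idea of this paper is easiest to see when $x=u\sim\cN(0,I_N)$ and $g_0=0$. Screening looks at the sample covariance of $x_j$ with $Y$. The error of the debiased Lasso is the sample covariance of $x_j$ with $\varepsilon$, and the two are correlated. Now let $R^2=\Var(x^\top\beta_0)/\Var(Y)$. The deliberately wrong residual
\[
r=Y-x^\top\beta_0/R^2
\]
is independent of $Y$. Debiasing from the pilot $\beta_0/R^2$ gives an estimator whose error is the centred sample covariance of $x_j$ with $r$, and screening should carry almost no information about it. Three obstacles stand between this observation and a theorem. The inflated pilot is inconsistent, so the usual product-of-errors argument for debiasing does not apply. The factors must be estimated from columns that screening has tilted towards the response. Finally, Pearson correlations involve the column norms, so we must condition on $N$ dependent quadratic statistics. Our contributions are as follows.

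\begin{itemize}
\item We introduce the inflated debiased estimator. For Gaussian $(u,\varepsilon)$, a sparse precision matrix and a signal spread over many small coefficients (Assumptions \ref{a1}--\ref{a4}), we prove a Gaussian approximation over all rectangles, conditionally on all marginal statistics. The resulting intervals have the length that a fresh sample of size $nR^2$ would give.
\item We prove that the inflation factor $1/R$ is optimal, including its constant, for intervals that are valid under every marginal screening rule.
\item We prove that a relation between the spread of the signal and the sparsity of the precision matrix is unavoidable. With $s$ equal coefficients and $k$ nonzero entries per row, our method works if $k=o\{\sqrt s/\log(N\vee n)\}$, and no method gives root-$n$ intervals valid for all rules if $k/\sqrt s\to\infty$.
\end{itemize}

Several ingredients have precedents. Splitting a Gaussian statistic into independent parts by means of extra noise is the basis of the randomization methods above. Here the other active covariates supply that noise. The covariance identity involved is that of Hausman (1978), and $R^2$ measures leftover information in the sense of Fithian, Sun and Taylor (2014). Screening and testing statistics that are independent within one sample are known in family-based studies (Van Steen et al., 2005) and for interactions (Dai et al., 2012).

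Section \ref{sec:method} defines marginal screening and the initial estimators. Section \ref{sec:inf} constructs the intervals, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\medskip\noindent\textbf{Notations.} Let $[N]=\{1,\dots,N\}$, $L=\log(N\vee n)$ and $\delta=\sqrt{L/n}$. The matrices $X,F,U$ have one row per observation, $X_j$ is the $j$-th column of $X$, and bold letters such as $\bY$ are $n$-vectors. For these, $\ip{\bv}{\bv'}=\bv^\top\bv'/n$ and $\|\bv\|_n^2=\ip\bv\bv$. For a matrix $A$, $\|A\|_{\max}$, $\|A\|_\infty$ and $\|A\|_{\rm op}$ are the largest absolute entry, the largest absolute row sum and the spectral norm. We write $P_A$ for the projection onto its columns and $Q_A=I-P_A$. The matrix $B_S$ consists of the rows of $B$ in $S$, and vectors indexed by $S$ are padded with zeros when needed. Positive constants $c,C$ may change from line to line. The model may change with $n$.

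\section{Methodology}\label{sec:method}

\subsection{Marginal screening and the target of inference}

Let $\cF$ be the $\sigma$-field generated by $(Y_i,f_i,z_i)_{i\le n}$ and by any external randomization. Let $H$ be an $\cF$-measurable matrix with $n$ rows and $O(n^{1/4})$ columns, among them $\mathbf 1$ and $\bY$.

\begin{definition}
The \emph{marginal information} is
\[
\cM=\cF\vee\sigma\{H^\top X_j,\ \|X_j\|_2:\ j\in[N]\}.
\]
A \emph{marginal screening rule} is any $\cM$-measurable set $S\subseteq[N]$.
\end{definition}

Pearson correlations and marginal $t$-statistics are $\cM$-measurable. With a suitable $H$, so are correlations with the ranks of $Y$ and partial correlations given a spline basis in $z$. The rule may use these in any way, for instance by ranking, by false discovery rate control or by informal inspection. It may not use sample correlations between different covariates. The choice $S=[N]$ covers an analyst who keeps all covariates and uses the marginal statistics only to decide which ones to report.

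Put $m_0(z)=\E(Y\mid z)$ and $\varphi=B^\top\beta_0$. Then
\[
Y=m_0(z)+f^\top\varphi+y,\qquad y=u^\top\beta_0+\varepsilon.
\]
Let $\tau^2=\Var(y)$ and $\gamma=\Cov(u,y)=\Sigma\beta_0$. Our target is
\[
\beta^S=\Theta\gamma_S,\qquad \Theta=(\Sigma_{SS})^{-1},
\]
the coefficient of $x_S$ in the population regression of $Y$ on $x_S$, adjusted for $f$ and $z$. Since $\beta^S=\beta_{0,S}+\Theta\Sigma_{SS^c}\beta_{0,S^c}$, it equals $\beta_{0,S}$ if no active covariate is dropped. If $\Sigma$ is diagonal, it equals $\beta_{0,S}$ for every $S$.

\subsection{Factor estimation}

Let $\Pi$ be the design matrix of a B-spline basis in $z$, of degree at least one, with quasi-uniform knots and dimension of order $n^{1/4}$. Let $\hat F$ span the $K$ leading left singular vectors of $Q_\Pi X_S$. Define
\[
\hat U=Q_{\hat F}Q_\Pi X_S,\qquad \hat\by=Q_{\hat F}Q_\Pi\bY,
\]
and $\hat\Sigma=\hat U^\top\hat U/n$, $\hat\gamma=\hat U^\top\hat\by/n$, $\hat\tau^2=\|\hat\by\|_n^2$. This follows the construction of Shi et al.\ (2025), except that we remove the splines first.

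\subsection{Regularization estimation}

Take $\lambda=C_\lambda\delta$ with a sufficiently large constant $C_\lambda$. The pilot estimator and its coefficient of determination are
\[
\hat\beta\in\arg\min_{\beta\in\mathbb R^S}\Big\{\tfrac12\|\hat\by-\hat U\beta\|_n^2+\lambda\|\beta\|_1\Big\},\qquad \hat R^2=\hat\gamma^\top\hat\beta/\hat\tau^2 .
\]
As in Cai, Liu and Luo (2011), the $j$-th row of $\hat\Theta$ minimizes $\|\theta\|_1$ subject to $\|\hat\Sigma\theta-e_j\|_\infty\le\lambda$. The only fact about the screening used here is the order of $\log N$.

\section{Inference}\label{sec:inf}

\subsection{The inflated debiased estimator}

For a real number $t$, consider
\[
\tilde\beta(t)=t\hat\beta+\frac1n\hat\Theta\hat U^\top(\hat\by-t\hat U\hat\beta).
\]
The usual factor-adjusted debiased estimator is $\tilde\beta(1)$, and $\tilde\beta(0)=\hat\Theta\hat\gamma$ is built from marginal covariances. We propose
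\begin{equation}\label{est}
\tilde\beta=\tilde\beta(1/\hat R^2),\qquad \hat\omega=\|\hat\by-\hat U\hat\beta/\hat R^2\|_n .
\end{equation}
The value $t=1/\hat R^2$ is the one that makes the residual orthogonal to the response $\hat\by$. If $\hat R^2=0$ or a program above is infeasible, the estimator is defined arbitrarily. Because $\tilde\beta(t)$ is affine in $t$,
\begin{equation}\label{mix}
\tilde\beta(1)=(1-\hat R^2)\,\tilde\beta(0)+\hat R^2\,\tilde\beta .
\end{equation}
We shall see that the second term is asymptotically free of selection bias.

\subsection{Gaussian multiplier bootstrap}

Let $G\subseteq S$ be a nonempty $\cM$-measurable group, such as the top-ranked covariate or all of $S$. Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[1.] Draw $\boldsymbol\upsilon\sim\cN(0,I_n)$ independently of the data. Let $\hat c_G$ be the $(1-\alpha)$-quantile of $n^{-1/2}\|(\hat\Theta\hat U^\top\boldsymbol\upsilon)_G\|_\infty$ given the data.
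\item[2.] Report the intervals $I_j=[\tilde\beta_j\pm\hat c_G\,\hat\omega/\sqrt n]$, $j\in G$. Reject the hypothesis $\beta^S_G=0$ if one of them excludes zero.
\end{itemize}

\section{Theoretical results}\label{sec:theory}

Throughout, $S$ is a marginal screening rule and $p=|S|$ may be random.

\begin{assumption}\label{a1}
\begin{itemize}
\item[(i)] The variables $u\sim\cN(0,\Sigma)$, $\varepsilon\sim\cN(0,\sigma_\varepsilon^2)$ and $(f,z)$ are independent, with $\|\Sigma\|_\infty\le C$, $\lambda_{\min}(\Sigma)\ge c$ and $c\le\sigma_\varepsilon\le C$.
\item[(ii)] The number $K\ge0$ is fixed and known, $\Cov(f)=I_K$ and $\|B\|_{\max}\le C$. Given $z$, the vector $f$ has mean zero and sub-Gaussian norm at most $C$.
\item[(iii)] The functions $m_0,m_1,\dots,m_N$ lie in a fixed H\"older ball of order $3/2$, and $\|\beta_0\|_2+\|\varphi\|_2\le C$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
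With probability tending to one, $B_S^\top B_S\succeq cpI_K$, $\|\Theta\|_\infty\le C$, and every row of $\Theta$ has at most $k$ nonzero entries.
\end{assumption}

\begin{assumption}\label{a3}
There is a nonrandom $\beta_*\in\mathbb R^N$ with at most $s$ nonzero entries and $\|B^\top\beta_*\|_2\le C$ such that $\|\beta^S-\beta_*\|_\infty\le C\delta$ with probability tending to one. Moreover, $R^2:=\gamma^\top\beta_*/\tau^2\ge c$.
\end{assumption}

\begin{assumption}\label{a4}
With $\mu=\|\beta_0\|_\infty$,
\[
k\mu L\to0,\qquad \frac{sL^{3/2}}{\sqrt n}\to0,\qquad \frac{\sqrt{nL}\,(\sqrt s+\|\beta^S\|_1)}{p}\to0\ \text{ in probability}.
\]
\end{assumption}

We write $\sigma^2=\tau^2(1-R^2)$. If $\beta_*=\beta_0$, then $\sigma=\sigma_\varepsilon$ and $R^2$ is the partial coefficient of determination of $x$ given $(f,z)$.

\begin{remark}
Assumption \ref{a2} imposes on the retained covariates conditions of the kind used by Shi et al.\ (2025). Assumption \ref{a3} requires the coefficients above the noise level to be sparse and stable under screening. It allows any number of coefficients of size $O(\delta)$, which are those most affected by the winner's curse, and it allows active covariates to be dropped. The condition $k\mu L\to0$ says that the signal is spread out. The last condition in Assumption \ref{a4} follows from the others if $p/(nL)\to\infty$.
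\end{remark}

\begin{remark}
For an example, let $\Sigma$ be a block-diagonal correlation matrix with unknown blocks of bounded size and $\lambda_{\min}(\Sigma)\ge c$. Take one factor with loadings $\pm1$, and $m=0$. Let $\beta_0$ have $s\asymp n^{1/4}$ entries $\pm s^{-1/2}$, in distinct blocks, with $B^\top\beta_0=0$. Among $N\in[n,\exp(n^{1/10})]$ candidates, keep the $n$ with the largest absolute Pearson correlation. Only $O(s)$ population correlations are nonzero, and the active ones are much larger than $\delta$. Hence all active covariates survive with probability tending to one, and Assumptions \ref{a2}--\ref{a4} hold with $\beta_*=\beta_0$.
\end{remark}

\subsection{Estimation error}

\begin{proposition}\label{prop}
Under Assumptions \ref{a1}--\ref{a4}, with probability tending to one,
\[
\|\hat\beta-\beta_*\|_1\le Cs\delta,\quad |\hat R^2-R^2|\le C\sqrt s\,\delta,\quad \|\hat\Theta-\Theta\|_{\max}\le C\delta,\quad \|\hat\Theta-\Theta\|_\infty\le Ck\delta .
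\]
\end{proposition}

For estimation, then, screening only replaces $\log p$ by $L$. For inference, a bias of order $\delta$ is larger than the standard error and has to be removed.

\subsection{Conditional validity after screening}

Our main result describes the law of $\tilde\beta$ given everything that the screening rule could have seen.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and let $\Phi_\Theta$ be the law $\cN(0,\Theta)$. Then $\hat\omega^2-\sigma^2/R^2\to0$ and
\begin{equation}\label{clt}
\sup_{\mathcal R}\left|\Pr\left\{\frac{\sqrt n(\tilde\beta-\beta^S)}{\hat\omega}\in\mathcal R\ \Big|\ \cM\right\}-\Phi_\Theta(\mathcal R)\right|\to0
\end{equation}
in probability, where $\mathcal R$ ranges over all rectangles in $\mathbb R^S$. For every nonempty $\cM$-measurable $G\subseteq S$,
\begin{equation}\label{cover}
\Pr(\beta^S_j\in I_j\text{ for all }j\in G\mid\cM)\to1-\alpha\quad\text{in probability}.
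\end{equation}
\end{theorem}

For a single selected covariate the half-length is asymptotically $z_{\alpha/2}\,\sigma\sqrt{\Theta_{jj}/(nR^2)}$, where $z_{\alpha/2}$ is the upper normal quantile. It does not depend on how many candidates were searched.

\begin{remark}
The usual estimator fails under the same assumptions. Take $K=0$, $\Sigma=I_N$, $\beta_0=\beta_*$ and $m_0=\dots=m_N=0$. Suppose that $S$ contains the inactive covariate $j$ with the largest $|X_j^\top\bY|$. By \eqref{expansion} below, $\sqrt n\tilde\beta_j(0)=X_j^\top\bY/\sqrt n+o_{\mathbb P}(1)$. Given $\bY$, the inactive scores are independent and Gaussian. Hence \eqref{mix} and Theorem \ref{main} give
\[
\sqrt n\,|\tilde\beta_j(1)|=\{1-R^2+o_{\mathbb P}(1)\}\,\tau\sqrt{2\log N}.
\]
The usual interval covers $\beta_{0j}=0$ with probability tending to zero.
\end{remark}

\subsection{Optimality and the limit of root-$n$ inference}

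The lower bounds use the following submodel. Let $S=[N]$, $N=n^2$, $m=0$, $g_0=0$, and fix $\sigma_\varepsilon=\sigma$ and $\kappa>0$. Let $\beta_*$ equal $\kappa/\sqrt s$ on $J=\{2,\dots,s+1\}$ and zero elsewhere. Let $B$ be any loading matrix allowed by Assumptions \ref{a1} and \ref{a2} whose first row is zero and for which $B^\top\beta_*=0$. For $h\in\mathbb R$ and $\theta$ supported on $J$, let $\mathbb P_{h,\theta}$ be the law under which
\[
\beta_0=\beta_*+he_1/\sqrt n,\qquad (u_1-\theta^\top u,\ u_2,\dots,u_N)\sim\cN(0,I_N).
\]
In this subsection $\tau^2=\sigma^2+\kappa^2$ and $R^2=\kappa^2/\tau^2$ are the values under $\mathbb P_{0,0}$. Every $R\in(0,1)$ occurs. Procedures are allowed to know $B$, $F$, $\beta_*$ and $\sigma$. Put $T=X_1^\top\bY/\sqrt n$.

\begin{definition}
An interval $I$ for $\beta_{01}$ is \emph{screening-proof} over a sequence of families $\mathcal P_n$ if
\begin{equation}\label{proof}
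\sup_{\mathbb P\in\mathcal P_n}\ \sup_{A\subseteq\mathbb R\text{ Borel}}\big\{\mathbb P(\beta_{01}\notin I,\ T\in A)-\alpha\,\mathbb P(T\in A)\big\}\to0 .
\end{equation}
\end{definition}

This asks one interval to be valid whichever rule $\{T\in A\}$ led to its being reported. It is weaker than \eqref{cover}, because $T$ is $\cM$-measurable.

\begin{theorem}\label{optimal}
Let $I$ be screening-proof under $\mathbb P_{h,0}$ for every fixed $h$. If its length satisfies $\mathbb P_{0,0}(|I|\le\ell/\sqrt n)\to1$, then $\ell\ge2z_{\alpha/2}\,\sigma/R$.
\end{theorem}

If $L^2=o(s)$ and $sL^{3/2}=o(\sqrt n)$, these laws satisfy Assumptions \ref{a1}--\ref{a4}, and our interval attains the bound. The marginal statistic thus holds the fraction $1-R^2$ of the information on $\beta_{01}$, and $\tilde\beta$ recovers all the rest.

\begin{theorem}\label{impossible}
Suppose that $s=o(\sqrt n)$, $k\le s$ and $k/\sqrt s\to\infty$. For every fixed $h$, let $I$ be screening-proof over $\{\mathbb P_{h,\theta}:\|\theta\|_0<k,\ \|\theta\|_1\le1/2\}$. Then, for every $\ell>0$,
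\[
\liminf_{n\to\infty}\mathbb P_{0,0}(|I|\ge\ell/\sqrt n)\ge1-2\alpha .
\]
\end{theorem}

In this family $\Theta=\sum_{l\ge2}e_le_l^\top+(e_1-\theta)(e_1-\theta)^\top$ has at most $k$ nonzero entries per row. When $sL^{3/2}=o(\sqrt n)$, all our assumptions hold except $k\mu L\to0$, which here reads $k=o(\sqrt s/L)$. For $\alpha<1/2$, Theorems \ref{main} and \ref{impossible} therefore place the boundary of root-$n$ inference at $k\asymp\sqrt s$, up to the factor $L$. This boundary is created by screening. In the same family, least squares on $X_1$ with $\beta_*$ known gives an unconditional root-$n$ interval for every $\theta$.

\section{Conclusions and discussions}\label{sec:disc}

A factor model with a sparse idiosyncratic precision matrix restricts the dependence among the covariates. We have shown that these restrictions have an inferential use. Under Assumptions \ref{a1}--\ref{a4}, they make a fraction $R^2$ of the information on each coefficient available after any marginal screening, and one rescaling of the pilot extracts it.

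The results have limits. They need $R^2$ to stay away from zero, so they do not cover the global null $\beta_0=0$ tested by Shi et al.\ (2025). Theorem \ref{optimal} shows that the cost for intervals must diverge as $R\to0$. They also exclude rules that use the joint behaviour of the covariates, including screening on factors estimated from the same columns. They are asymptotic, and we have not studied finite samples numerically. Finally, some continuity of the covariates is necessary when arbitrary rules are allowed. If $X_j$ takes finitely many values and $\bY$ has a density, then $(\bY,X_j^\top\bY)$ determines $X_j$ almost surely. An extension to discrete covariates would have to restrict the rules, for example to thresholding.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Sections A.1--A.4 use Assumptions \ref{a1}--\ref{a4}. Let $\cE\in\cM$ be the event on which their statements about $S$ hold, with the last ratio in Assumption \ref{a4} bounded by a suitable nonrandom null sequence. Then $\Pr(\cE)\to1$. Unless stated otherwise, bounds hold on the intersection of $\cE$ with an event of probability tending to one, and $O(\cdot)$ is uniform over the entries of a vector or matrix. Terms involving factors are absent when $K=0$.

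We may add the $\cF$-measurable column $\by$ to $H$. This enlarges $\cM$, and the conclusions for the original $\cM$ follow by the tower property.

\medskip\noindent\emph{Orders of magnitude.} We have $\|\gamma\|_\infty\le C\mu$ and $\|\gamma\|_2+\|\beta^S\|_2\le C$. Hence $\|\beta_*\|_2\le C$, $\|\beta_*\|_1\le C\sqrt s$ and $c\le\gamma^\top\beta_*\le C\mu\sqrt s$. With Assumption \ref{a4} this gives $L^2=o(s)$ and
\begin{equation}\label{orders}
\delta+n^{-1/4}=o(\mu),\qquad (\mu^2+\delta)L^2\to0,\qquad s\delta L\to0 .
\end{equation}
Also $\|\beta_*\|_\infty\le\|\Theta\gamma_S\|_\infty+C\delta\le C\mu$. Define
\[
\rho^2=p^{-1}+\delta^2+n^{-3/4},\qquad \zeta=k\mu\delta+s\delta^2+\sqrt s\,\rho^2+\|\beta^S\|_1/p .
\]
Assumption \ref{a4} implies $\sqrt{nL}\,\zeta\to0$ on $\cE$. In particular $\zeta=o(\delta)$.

\medskip\noindent\emph{The inflated residual.} Let $b=\beta_*/R^2$, $r=y-u^\top b$ and $\omega^2=\Var(r)\in[c,C]$. The vector $\gamma-\Sigma\beta_*$ is $O(\delta)$ on $S$, and $\beta_*$ is $O(\delta)$ off $S$. Thus $\beta_*^\top\Sigma\beta_*=\gamma^\top\beta_*+O(s\delta)$. Since $\gamma^\top b=\tau^2$,
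\begin{equation}\label{omega}
\omega^2=b^\top\Sigma b-\tau^2=\sigma^2/R^2+O(s\delta).
\end{equation}

Let $w=u-\gamma y/\tau^2$, with sample matrix $W$. By Gaussianity $W$ is independent of $\cF$. The matrices $X-W$ and $U-W$ are $\cF$-measurable, and
\begin{equation}\label{rw}
\br=-Wb,\qquad \|b\|_\infty\le C\mu,\qquad \|\Cov(w,r)\|_\infty=\|\gamma-\Sigma b\|_\infty\le C\mu .
\end{equation}
The vector $\eta=\Sigma^{-1}u-\beta_0\varepsilon/\sigma_\varepsilon^2$ is linear in $(w,y)$, is uncorrelated with $y$, and satisfies $\Cov(\eta,w)=I_N$. Therefore, with $\Omega=\Cov(w)^{-1}$,
\begin{equation}\label{eta}
\eta=\Omega w,\qquad u=\Sigma\eta+\gamma\varepsilon/\sigma_\varepsilon^2,\qquad \Cov(\eta,r)=-b .
\end{equation}
Moreover $\Omega_{ll}=\Var(\eta_l)\in[c,C]$ and $\Var(w_l)\ge1/\Omega_{ll}\ge c$. We write $\bfeta_l$ for the $l$-th column of $W\Omega$, and $W_{-l}$ for $W$ without its $l$-th column.

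\medskip\noindent\emph{Concentration.} The following facts hold for all choices of $S$ at once. They follow from Bernstein's inequality, the Hanson--Wright inequality, the tail bound for the norm of a Gaussian matrix (Vershynin, 2018), and union bounds.
\begin{itemize}
\item[(C1)] If $\bv,\bv'$ are among $\by$, $\beps$, $U\beta_*$ and the columns of $F$, $U$ and $W\Omega$, then $\ip\bv{\bv'}=\E\ip\bv{\bv'}+O(\delta)$.
\item[(C2)] $\|U_S\|_{\rm op}^2\le C(n+pL)$.
\item[(C3)] Let $\bar F=Q_\Pi F$, $\bar U_j=Q_\Pi(U_j+\mathbf m_j)$ and $\bar\by=Q_\Pi(\by+\mathbf m_0)$, where $\mathbf m_j=(m_j(z_i))_{i\le n}$. For any two of these columns, $\ip{\bar\bv}{\bar\bv'}=\ip\bv{\bv'}+O(\delta^2+n^{-3/4})$.
\end{itemize}
For (C3), spline approximation (Schumaker, 2007) gives $\|Q_\Pi\mathbf m_j\|_n\le Cn^{-3/8}$. Conditioning on the $z_i$ gives $\|P_\Pi\bv\|_n^2\le C(n^{1/4}+L)/n$ and $|\ip\bv{Q_\Pi\mathbf m_j}|\le C\delta n^{-3/8}$. Expanding the inner product proves the claim.

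\subsection{Factor estimation on screened columns}

Let $A_0=B_S(B_S^\top B_S)^{-1}$. Both $A_0$ and $P_{B_S}=B_SA_0^\top$ have entries $O(1/p)$. For an $n$-vector $\bv$ put $\chi(\bv)=A_0^\top U_S^\top\bv/n$. Fact (C1) alone gives $\chi(U_j)=O(\delta)$, which is too large for inference. The next lemma improves it by using that the screening is marginal.

\begin{lemma}\label{lem1}
Uniformly in $j\in[N]$, $\chi(U_j)=O(\rho^2+\mu\delta)$.
\end{lemma}

\begin{proof}
Let $a$ be a column of $A_0$, set to zero off $\cE$. It is $\cM$-measurable, $\|a\|_1\le C$, and $\|Ua\|_n\le C\rho$ by (C2). By \eqref{eta} and (C1),
\[
|\ip{U_j}{Ua}|\le C\max_l|\ip{\bfeta_l}{Ua}|+C\mu\delta .
\]
Fix $l$ and let $\bv=Ua-a_lU_l$. Then $\|\bv\|_n\le C\rho$ and $a_l\ip{\bfeta_l}{U_l}=O(1/p)$.

The vector $\bfeta_l\sim\cN(0,\Omega_{ll}I_n)$ is independent of $(\cF,W_{-l})$, and $X_l=X_l^\circ+\bfeta_l/\Omega_{ll}$, where $X_l^\circ$ is determined by $(\cF,W_{-l})$. Let $P$ project onto the span of $H$ and $X_l^\circ$. The statistics $H^\top X_l$ and $\|X_l\|_2$ depend on $\bfeta_l$ only through $P\bfeta_l$ and $\|\bfeta_l\|_2$. Condition on these two quantities and on $(\cF,W_{-l})$. Then $\bv$ is fixed, and the direction of $(I-P)\bfeta_l$ is uniform on a sphere of dimension at least $n/2$. So, with probability at least $1-e^{-3L}$,
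\[
|\ip{\bfeta_l}\bv|\le\|\bv\|_n\big(\|P\bfeta_l\|_n+C\delta\|\bfeta_l\|_n\big)\le C\|\bv\|_n(n^{-3/8}+\delta),
\]
where the last step uses chi-squared tails and $\mathrm{rank}(P)\le Cn^{1/4}$. The right side is $O(\rho^2)$. A union bound over $l$ finishes the proof.
\end{proof}

Define
\[
\xi(t)=\sqrt n\,\big\{U^\top(\by-tU\beta_*)/n-(\gamma-t\Sigma\beta_*)\big\}.
\]
By (C1), $\|\xi(t)\|_\infty\le C\sqrt L$ for bounded $t$.

\begin{lemma}\label{lem2}
The differences $\hat\Sigma-\Sigma_{SS}$, $\hat\gamma-\gamma_S$ and $\hat\tau^2-\tau^2$ are $O(\delta)$. Uniformly over bounded $t$ and over $\hat b\in\mathbb R^S$ with $\|\hat b-t\beta_*\|_1=O(s\delta)$,
\begin{equation}\label{score}
\hat\gamma-\hat\Sigma\hat b=\Sigma_{SS}(\beta^S-\hat b)+n^{-1/2}(I-P_{B_S})\xi_S(t)+O(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
We have $Q_\Pi X_S=\bar FB_S^\top+\bar U_S$. The $K$-th singular value of the first term is at least $c\sqrt{np}$. By (C2) and spline approximation, $\|\bar U_S\|_{\rm op}\le C\sqrt{np}\,\rho$. By the $\sin\theta$ theorem of Wedin (1972), the principal angles between the leading right singular space and the column space of $B_S$ are $O(\rho)$. The former therefore has a basis $\hat A$ with $B_S^\top\hat A=I_K$ and $\|\hat A-A_0\|_{\rm op}\le C\rho/\sqrt p$. We may take $\hat F=\bar F+E$ with $E=\bar U_S\hat A$. Then $\|E\|_{\rm op}\le C\sqrt n\rho$ and $\hat F^\top\hat F/n=I_K+o(1)$.

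Let $\bv$ be $U_j$ with $j\in S$, or $\by$. Let $\ell_\bv\in\mathbb R^K$ be the corresponding loading, that is, the $j$-th row of $B$ or $\varphi$. Let $\hat\bv$ be $\hat U_j$ or $\hat\by$. Since $Q_{\hat F}\bar F=-Q_{\hat F}E$,
\[
\hat\bv=Q_{\hat F}(\bar\bv-E\ell_\bv).
\]
By (C1) and (C3), $\hat F^\top\bar\bv/n=O(\rho)$, so $\|P_{\hat F}(\bar\bv-E\ell_\bv)\|_n=O(\rho)$. Next, the columns of $\hat A$ have bounded $\ell_1$ norm, and $\|U_S^\top\bv/n\|_2\le C(1+\sqrt p\,\delta)\le C\sqrt p\,\rho$. Hence
\[
E^\top\bar\bv/n=\hat A^\top U_S^\top\bv/n+O(\rho^2)=\chi(\bv)+O(\rho^2).
\]
For any two such vectors it follows that
\begin{equation}\label{gram}
\ip{\hat\bv}{\hat\bv'}=\ip\bv{\bv'}-\chi(\bv)^\top\ell_{\bv'}-\chi(\bv')^\top\ell_\bv+O(\rho^2).
\end{equation}
Now $\chi(\by)=A_0^\top\Sigma_{SS}\beta^S+O(\delta)=O(\delta)$, because $\|\beta^S\|_1/p\le\zeta$. With Lemma \ref{lem1} and (C1), this proves the first claim.

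For the second, combine \eqref{gram} linearly with coefficients $(1,-\hat b)$, whose $\ell_1$ norm is $O(\sqrt s)$. The combined loading $\varphi-B_S^\top\hat b$ is bounded by Assumptions \ref{a1} and \ref{a3}. By Lemma \ref{lem1},
\[
\hat\gamma-\hat\Sigma\hat b=(I-P_{B_S})\,U_S^\top(\by-U_S\hat b)/n+O(\sqrt s\,\rho^2+\mu\delta).
\]
By (C1),
\[
U_S^\top(\by-U_S\hat b)/n=\Sigma_{SS}(\beta^S-\hat b)+n^{-1/2}\xi_S(t)+O(s\delta^2).
\]
Finally, $\|P_{B_S}\|_\infty\le C$ and $P_{B_S}\Sigma_{SS}(\beta^S-\hat b)=O\{(\|\beta^S\|_1+\sqrt s)/p\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop} and a linear expansion}

Since $\|\beta_{*,S^c}\|_1\le Cs\delta$, we may use \eqref{score} with $t=1$ and $\hat b=\beta_{*,S}$. It gives $\|\hat\gamma-\hat\Sigma\beta_{*,S}\|_\infty\le C\delta\le\lambda/2$. The basic inequality for the Lasso then shows that $d=\hat\beta-\beta_{*,S}$ satisfies
\[
\|d\|_1\le4\sqrt s\|d\|_2,\qquad (c-Cs\delta)\|d\|_2^2\le d^\top\hat\Sigma d\le3\lambda\sqrt s\|d\|_2 .
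\]
Thus $\|\hat\beta-\beta_*\|_2\le C\sqrt s\,\delta$ and $\|\hat\beta-\beta_*\|_1\le Cs\delta$. The bound on $\hat R^2$ follows from
\[
|\hat\gamma^\top\hat\beta-\gamma^\top\beta_*|\le C\delta\|\hat\beta\|_1+\|\gamma\|_2\|\hat\beta-\beta_*\|_2 .
\]

By Lemma \ref{lem2}, the row $\theta_j$ of $\Theta$ is feasible for the program that defines the row $\hat\theta_j$ of $\hat\Theta$. Hence $\|\hat\theta_j\|_1\le\|\theta_j\|_1\le C$ and $\|\Sigma_{SS}(\hat\theta_j-\theta_j)\|_\infty\le C\delta$. Multiplying by $\Theta$ gives $\|\hat\theta_j-\theta_j\|_\infty\le C\delta$. The inequality between the $\ell_1$ norms implies $\|\hat\theta_j-\theta_j\|_1\le2k\|\hat\theta_j-\theta_j\|_\infty$. This proves the proposition. \qed

\medskip
Now let $(\hat t,t)$ be $(0,0)$ or $(1/\hat R^2,1/R^2)$, and put $\hat b=\hat t\hat\beta$. By the proposition, $\|\hat b-t\beta_*\|_1\le Cs\delta$. The optimality conditions of the Lasso give
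\[
\|\hat\gamma-\hat\Sigma\hat b\|_\infty\le|1-\hat t|\,\|\hat\gamma\|_\infty+\hat t\lambda\le C\mu .
\]
So $(\hat\Theta-\Theta)(\hat\gamma-\hat\Sigma\hat b)=O(k\mu\delta)$. This is where the spread of the signal compensates for the inconsistency of the inflated pilot. By \eqref{score},
\begin{equation}\label{expansion}
\sqrt n\{\tilde\beta(\hat t)-\beta^S\}=\Theta(I-P_{B_S})\xi_S(t)+O(\sqrt n\,\zeta).
\end{equation}
For $\hat t=1/\hat R^2$, Lemma \ref{lem2} and $\|\hat b\|_1\le C\sqrt s$ also give
\begin{equation}\label{omegahat}
\hat\omega^2=\hat\tau^2-2\hat\gamma^\top\hat b+\hat b^\top\hat\Sigma\hat b=\omega^2+O(s\delta).
\end{equation}

\subsection{Proof of Theorem \ref{main}}

For $j\in S$ let $a_j=(I-P_{B_S})\Theta e_j$. These vectors are $\cM$-measurable, and on $\cE$
\begin{equation}\label{aj}
\|a_j\|_1+\|\Sigma a_j\|_1\le C,\qquad a_j^\top\Sigma a_{j'}=\Theta_{jj'}+O(1/p).
\end{equation}
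For $t=1/R^2$, the leading term of \eqref{expansion} is the vector $\Xi$ with entries
\[
\Xi_j=\sqrt n\,\{\ip{Ua_j}\br-a_j^\top\Cov(u,r)\}.
\]
Given $\cM$, the observations are no longer independent. In place of independence we use an approximate Stein identity, obtained by moving one column at a time in a direction that leaves every marginal statistic unchanged.

\begin{lemma}\label{stein}
There are a random vector $\Xi'$ and a random matrix $\Gamma$ such that, on $\cE$, for every smooth bounded $\psi$ with bounded gradient,
\begin{equation}\label{steinid}
\E\{\Xi_j'\psi(\Xi)\mid\cM\}=\sum_{j'\in S}\E\{\Gamma_{jj'}\,\partial_{j'}\psi(\Xi)\mid\cM\},\qquad j\in S .
\end{equation}
Moreover,
\[
\E\big(1_\cE\|\Xi'-\Xi\|_\infty\big)\le C\mu\sqrt L,\qquad \E\big(1_\cE\|\Gamma-\omega^2\Theta\|_{\max}\big)\le C(\mu^2+\delta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: integration by parts.} Let $\nu=n-\mathrm{rank}(H)$. Fix $l\in[N]$ and put $\bx=Q_HX_l$. Condition on $\cF$, $W_{-l}$, $H^\top X_l$ and $\|X_l\|_2$. Together these determine $\cM$, and hence $S$ and all $a_j$. The vector $\bx$ then lies on a sphere in a $\nu$-dimensional space. Its density with respect to surface measure is proportional to $\exp\{-\mathrm{tr}(W\Omega W^\top)/2\}$, and the gradient of $\mathrm{tr}(W\Omega W^\top)/2$ in the column $W_l$ is $\bfeta_l$.

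By \eqref{rw}, the vector $\br'=\br+b_lX_l$ is fixed under this conditioning. Its tangential component is the vector field
\[
\bq_l=\Big(Q_H-\frac{\bx\bx^\top}{\|\bx\|_2^2}\Big)\br'=\Big(Q_H-\frac{\bx\bx^\top}{\|\bx\|_2^2}\Big)\br,
\]
whose divergence on the sphere is $-(\nu-1)\bx^\top\br'/\|\bx\|_2^2$. Define
\[
D_l=n^{-1/2}\big\{\bfeta_l^\top\bq_l+(\nu-1)\bx^\top\br'/\|\bx\|_2^2\big\}.
\]
With $a_{j'}$ fixed, the gradient of $\Xi_{j'}$ in $W_l$ is $n^{-1/2}\{(a_{j'})_l\,\br-b_lUa_{j'}\}$. The divergence theorem on the sphere, followed by the tower property, gives
\[
\E\{D_l\psi(\Xi)\mid\cM\}=\sum_{j'}\E\Big[\big\{(a_{j'})_l\ip{\bq_l}\br-b_l\ip{\bq_l}{Ua_{j'}}\big\}\partial_{j'}\psi(\Xi)\ \Big|\ \cM\Big].
\]
Integrability is checked in Step 2. Multiplying by $(\Sigma a_j)_l$ and summing over $l$ proves \eqref{steinid}, with
\[
\Xi_j'=\sum_l(\Sigma a_j)_lD_l,\qquad \Gamma_{jj'}=\sum_l(\Sigma a_j)_l\big\{(a_{j'})_l\ip{\bq_l}\br-b_l\ip{\bq_l}{Ua_{j'}}\big\}.
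\]

\emph{Step 2: bounds that do not involve $S$.} Let $\Lambda_l=D_l-n^{-1/2}(\bfeta_l^\top\br+nb_l)$. We claim that
\begin{equation}\label{three}
\begin{gathered}
\E\max_l|\Lambda_l|\le C\mu\sqrt L,\qquad \E\max_l|\ip{\bq_l}\br-\omega^2|\le C(\mu^2+\delta),\\
\E\max_{l,l'}|\ip{\bq_l}{U_{l'}}|\le C\mu .
\end{gathered}
\end{equation}
Since $\bx^\top\br'=\bx^\top\br+b_l\|\bx\|_2^2$,
\begin{equation}\label{lambda}
\sqrt n\,\Lambda_l=-\bfeta_l^\top P_H\br-(n-\nu+1)b_l-(\bfeta_l^\top\bx-\nu+1)\frac{\bx^\top\br}{\|\bx\|_2^2}.
\end{equation}
Condition on $\cF$ only. In an orthonormal basis adapted to $H$, the rows of $W$ are independent copies of $w$. Also $\bx$ is the sum of $Q_HW_l$ and the fixed vector $Q_H(X_l-W_l)$. Put $d_l=1+\|Q_H(X_l-W_l)\|_n$. We use Gaussian tails, Bernstein's inequality, \eqref{rw}, $\Cov(\eta_l,w_l)=1$ and $\delta\le\mu$. With probability at least $1-e^{-20L}$, for all $l,l'$,
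\begin{gather*}
\|\bx\|_n\ge cd_l,\qquad |\bfeta_l^\top\bx-\nu|\le Cn\delta d_l,\qquad |\ip\bx\br|\le C\mu d_l,\qquad |\bfeta_l^\top P_H\br|\le C(n^{1/4}+L),\\
\big|\|Q_H\br\|_n^2-\omega^2\big|\le C\delta,\qquad |\ip{Q_H\br}{W_{l'}}|\le C\mu,\qquad \|W_{l'}\|_n\le C .
\end{gather*}
On this event, \eqref{lambda} and \eqref{orders} give $|\Lambda_l|\le C(n^{-1/4}+\delta\sqrt L+\mu\sqrt L)\le C\mu\sqrt L$. Because $\by$ is a column of $H$, we have $Q_HU=Q_HW$, and so
\begin{align*}
\ip{\bq_l}\br&=\|Q_H\br\|_n^2-\ip\bx\br^2/\|\bx\|_n^2=\omega^2+O(\delta+\mu^2),\\
\ip{\bq_l}{U_{l'}}&=\ip{Q_H\br}{W_{l'}}-\ip\bx\br\ip\bx{W_{l'}}/\|\bx\|_n^2=O(\mu).
\end{align*}

It remains to treat the exceptional event. We have $\|\bq_l\|_2\le\|\br\|_2$, and $\E\|\bx\|_2^{-4}\le C$ because a noncentral chi-squared variable is stochastically larger than a central one. Hence every variable under a maximum in \eqref{three} has second moment at most $Cn^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CNne^{-10L}$ to each expectation. This proves \eqref{three}.

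\emph{Step 3: conclusion.} By \eqref{eta},
\[
n^{-1/2}\sum_l(\Sigma a_j)_l(\bfeta_l^\top\br+nb_l)=\Xi_j-\frac{\gamma^\top a_j}{\sigma_\varepsilon^2}\sqrt n\,\{\ip\beps\br-\E(\varepsilon r)\},
\]
and $|\gamma^\top a_j|\le C\mu$. On $\cE$, therefore,
\[
\|\Xi'-\Xi\|_\infty\le C\max_l|\Lambda_l|+C\mu\sqrt n\,|\ip\beps\br-\E(\varepsilon r)|.
\]
Taking expectations gives the first bound of the lemma. The second follows from \eqref{aj}, \eqref{three}, $\|b\|_\infty\le C\mu$ and $1/p\le\delta$.
\end{proof}

We pass from Lemma \ref{stein} to rectangles by the interpolation method of Chernozhukov, Chetverikov and Kato (2013, 2017); see Fang and Koike (2021) for its use with Stein identities. Write a rectangle as $\mathcal R=\{v:(v,-v)\le\varsigma\}$ with $\varsigma\in\mathbb R^{2p}$, and let $\mathcal R^\epsilon=\{v:(v,-v)\le\varsigma+\epsilon\}$. Other rectangles are monotone limits of these. We use two facts from the first two papers.
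\begin{itemize}
\item For $\epsilon>0$ there is a smooth $\Psi$ with $1_{\mathcal R}\le\Psi\le1_{\mathcal R^\epsilon}$, $\sum_j|\partial_j\Psi|\le C/\epsilon$ and $\sum_{j,j'}|\partial_j\partial_{j'}\Psi|\le CL/\epsilon^2$.
\item (Nazarov's inequality.) A centred Gaussian vector in $\mathbb R^p$ with variances at least $c$ falls in $\mathcal R^\epsilon\setminus\mathcal R$ with probability at most $C\epsilon\sqrt L$.
\end{itemize}

Given $\cM$, let $V\sim\cN(0,\omega^2\Theta)$ be independent of the data. Its variances are at least $c$, since $\Theta_{jj}\ge1/\Sigma_{jj}$. Put $\Xi(t)=\sqrt t\,\Xi+\sqrt{1-t}\,V$. By \eqref{steinid} for $\Xi$ and Gaussian integration by parts for $V$,
\begin{align*}
\frac{d}{dt}\E\{\Psi(\Xi(t))\mid\cM\}&=\frac1{2\sqrt t}\sum_j\E\{(\Xi_j-\Xi_j')\,\partial_j\Psi(\Xi(t))\mid\cM\}\\
&\quad+\frac12\sum_{j,j'}\E\{(\Gamma-\omega^2\Theta)_{jj'}\,\partial_j\partial_{j'}\Psi(\Xi(t))\mid\cM\}.
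\end{align*}
Let $Z=\sqrt n(\tilde\beta-\beta^S)\,\omega/\hat\omega$. By \eqref{expansion}, \eqref{omegahat} and \eqref{orders}, $\|Z-\Xi\|_\infty=o_{\mathbb P}(L^{-1/2})$. Integrate the last display over $t\in(0,1)$, and apply the result to $\mathcal R^{\epsilon}$ and $\mathcal R^{-2\epsilon}$. On $\cE$, the supremum in \eqref{clt} is then at most
\[
C\epsilon\sqrt L+\frac C\epsilon\E(\|\Xi'-\Xi\|_\infty\mid\cM)+\frac{CL}{\epsilon^2}\E(\|\Gamma-\omega^2\Theta\|_{\max}\mid\cM)+\Pr(\|Z-\Xi\|_\infty>\epsilon\mid\cM).
\]
Take $\epsilon=\epsilon_0/\sqrt L$ with $\epsilon_0$ fixed. By Lemma \ref{stein}, the expectation of the supremum is at most
\[
C\epsilon_0+C\mu L/\epsilon_0+C(\mu^2+\delta)L^2/\epsilon_0^2+o(1)=C\epsilon_0+o(1).
\]
Since $\epsilon_0$ is arbitrary, \eqref{clt} follows. The claim on $\hat\omega$ follows from \eqref{omega} and \eqref{omegahat}.

Given the data, the bootstrap vector is Gaussian with covariance $\hat\Theta\hat\Sigma\hat\Theta^\top$, and
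\[
\|\hat\Theta\hat\Sigma\hat\Theta^\top-\Theta\|_{\max}\le\lambda\|\hat\Theta\|_\infty+\|\hat\Theta-\Theta\|_{\max}\le C\delta=o(L^{-2}).
\]
The same interpolation, now between two Gaussian vectors, shows that its law differs from $\Phi_\Theta$ on rectangles by less than some nonrandom $\epsilon_n\to0$. With probability tending to one, $\hat c_G$ thus lies between the $(1-\alpha\mp\epsilon_n)$-quantiles of $\|V_G\|_\infty/\omega$ given $\cM$. These quantiles are $\cM$-measurable and belong to a continuous distribution. Hence \eqref{clt} implies \eqref{cover}. \qed

\subsection{Proof of Theorem \ref{optimal}}

Let $\epsilon_n$ denote the left side of \eqref{proof}. Integrating over level sets shows that, for any Borel function $0\le\phi\le M$ and any law in the family,
\begin{equation}\label{weight}
\E\big[\phi(T)\,\big(1\{\beta_{01}\notin I\}-\alpha\big)\big]\le M\epsilon_n .
\end{equation}
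We use this to reweight the experiment so that $T$ carries no information on $h$.

Treat $F$ as observed, and put $\beps=\bY-X\beta_*$ and $\Delta=U_1^\top\beps/\sqrt n$. Under $\mathbb P_{0,0}$,
\begin{equation}\label{lan}
\log\frac{d\mathbb P_{h,0}}{d\mathbb P_{0,0}}=\frac{h\Delta}{\sigma^2}-\frac{h^2}{2\sigma^2}+o_{\mathbb P}(1),
\end{equation}
and $(\Delta,T)$ is asymptotically centred normal with variances $\sigma^2,\tau^2$ and covariance $\sigma^2$. Under $\mathbb P_{h,0}$, $T$ converges in law to $\cN(h,\tau^2)$. The function $\phi_h(t)=\exp\{-ht/\tau^2+h^2/(2\tau^2)\}$ has mean one under this limit. For each $h$, choose $M_n\to\infty$ so slowly that $M_n\epsilon_n\to0$ and $\E_{h,0}\{\phi_h(T)\wedge M_n\}\to1$. Define a probability measure by
\[
d\mathbb Q_h\propto\{\phi_h(T)\wedge M_n\}\,d\mathbb P_{h,0}.
\]
Then $\mathbb Q_0=\mathbb P_{0,0}$, and \eqref{weight} gives $\mathbb Q_h(h/\sqrt n\notin I)\le\alpha+o(1)$. By \eqref{lan},
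\[
\log\frac{d\mathbb Q_h}{d\mathbb Q_0}=h\Big(\frac\Delta{\sigma^2}-\frac T{\tau^2}\Big)-\frac{h^2}2\Big(\frac1{\sigma^2}-\frac1{\tau^2}\Big)+o_{\mathbb P}(1).
\]
The family $(\mathbb Q_h)$ is therefore locally asymptotically normal, with information $\sigma^{-2}-\tau^{-2}=R^2/\sigma^2$.

Let $\hat h$ be $\sqrt n$ times the midpoint of $I$. By contiguity, $\mathbb Q_h(|I|\le\ell/\sqrt n)\to1$. Hence $\mathbb Q_h(|\hat h-h|>\ell/2)\le\alpha+o(1)$ for every $h$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
\[
\sup_{\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\mathbb Q_h(|\hat h-h|>\ell/2)\ge\Pr\{|\cN(0,\sigma^2/R^2)|>\ell/2\}.
\]
The right side is thus at most $\alpha$, which is the claim. \qed

\subsection{Proof of Theorem \ref{impossible}}

Fix $h>0$. We construct a mixture of the laws $\mathbb P_{h,\theta}$ whose likelihood ratio is asymptotically a function of $T$ alone. It rests on the fact that a random shift of many more than $\sqrt s$ out of $s$ coordinates can imitate a dense shift, as in lower bounds for linear functionals of sparse vectors (Cai and Low, 2004).

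Let $\pi=k/(2s)$ and $a=h\kappa/(\sigma^2\pi\sqrt s)$. Then $a\asymp\sqrt s/k\to0$. Let $\iota_l$, $l\in J$, be independent Bernoulli$(\pi)$ variables with sum $|\iota|$. Since $k\to\infty$, $\Pr(|\iota|<k)\to1$. Let $\bar{\mathbb P}$ be the mixture of $\mathbb P_{h,\theta}$ over $\theta=a\iota/\sqrt n$, conditionally on $|\iota|<k$. All its components belong to the family for large $n$, because $\|\theta\|_1=O(\sqrt{s/n})$. We have
\[
\frac{d\mathbb P_{h,\theta}}{d\mathbb P_{0,0}}=\frac{d\mathbb P_{h,0}}{d\mathbb P_{0,0}}\,\exp\big(U_1^\top U\theta-\|U\theta\|_2^2/2\big).
\]

Work under $\mathbb P_{0,0}$. Put $a'=a\|U_1\|_n$ and $Z_l=U_1^\top U_l/\|U_1\|_2$ for $l\in J$. The $Z_l$ are independent standard normal variables, independent of $U_1$. Since $\|U_J^\top U_J/n-I_s\|_{\rm op}=O_{\mathbb P}(\sqrt{s/n})$ and $a^2k=O(\sqrt s)$, uniformly over $|\iota|<k$,
\[
U_1^\top U\theta-\|U\theta\|_2^2/2=\sum_{l\in J}\iota_l(a'Z_l-a'^2/2)+O_{\mathbb P}(s/\sqrt n).
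\]
For each $\iota$, the exponential of the sum has mean one. Removing the restriction $|\iota|<k$ therefore changes its average over $\iota$ by $o_{\mathbb P}(1)$. The unrestricted average is
\[
\prod_{l\in J}(1+\Upsilon_l),\qquad \Upsilon_l=\pi\big(e^{a'Z_l-a'^2/2}-1\big).
\]

Condition on $U_1$, and recall that $s\pi^2a^2=h^2\kappa^2/\sigma^4$ and $a'/a\to1$ in probability. The sum $\sum_l(\Upsilon_l-\pi a'Z_l)$ has mean zero and variance $s\pi^2(e^{a'^2}-1-a'^2)\to0$. Also $\sum_l\E\Upsilon_l^2\to h^2\kappa^2/\sigma^4$ and $\sum_l\E\Upsilon_l^4=O(s\pi^4a'^4)\to0$. Hence $\max_l|\Upsilon_l|\to0$ and $\sum_l\Upsilon_l^2\to h^2\kappa^2/\sigma^4$ in probability. Expanding the logarithm gives
\[
\sum_l\log(1+\Upsilon_l)=\pi a'\sum_lZ_l-\frac{h^2\kappa^2}{2\sigma^4}+o_{\mathbb P}(1)=\frac h{\sigma^2}\,\frac{U_1^\top U\beta_*}{\sqrt n}-\frac{h^2\kappa^2}{2\sigma^4}+o_{\mathbb P}(1).
\]
Add \eqref{lan}, and use $T=\Delta+U_1^\top U\beta_*/\sqrt n$. This yields
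\[
\bar{\mathcal L}:=\frac{d\bar{\mathbb P}}{d\mathbb P_{0,0}}=\mathcal L(T)+o_{\mathbb P}(1),\qquad \mathcal L(t)=\exp\Big(\frac{ht}{\sigma^2}-\frac{h^2\tau^2}{2\sigma^4}\Big).
\]
The limit law of $\bar{\mathcal L}$ has mean one, so $\bar{\mathcal L}$ is uniformly integrable.

Fix $M$ and average \eqref{weight} over the mixture, with $\phi=\min(1/\mathcal L,M)$. The difference $\bar{\mathcal L}\phi(T)-\min\{1,M\mathcal L(T)\}$ tends to zero in $L^1(\mathbb P_{0,0})$. Therefore
\[
\limsup_{n\to\infty}\E_{0,0}\big[\min\{1,M\mathcal L(T)\}\,\big(1\{h/\sqrt n\notin I\}-\alpha\big)\big]\le0 .
\]
Since $T$ is tight, letting $M\to\infty$ gives $\limsup_n\mathbb P_{0,0}(h/\sqrt n\notin I)\le\alpha$. By \eqref{proof} with $h=0$, $\theta=0$ and $A=\mathbb R$, also $\limsup_n\mathbb P_{0,0}(0\notin I)\le\alpha$. Thus $I$ contains both $0$ and $h/\sqrt n$ with probability at least $1-2\alpha-o(1)$. Take $h=\ell$. \qed

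\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. \emph{Quart. J. Econ.}, 139, 305--358.
\item Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.}, 41, 802--837.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106, 594--607.
\item Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.}, 32, 552--576.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41, 2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45, 2309--2352.
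\item Dai, J. Y., Kooperberg, C., LeBlanc, M. and Prentice, R. L. (2012). Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. \emph{Biometrika}, 99, 929--944.
\item Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. \emph{J. Econometrics}, 216, 71--85.
\item Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? \emph{J. Amer. Statist. Assoc.}, 119, 1076--1088.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70, 849--911.
\item Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.}, 31, 1660--1686.
\item Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
\item Guo, Z., \'Cevid, D. and B\"uhlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.}, 50, 1320--1347.
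\item Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica}, 46, 1251--1271.
\item Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.}, 116, 845--857.
\item Lee, J. D. and Taylor, J. E. (2014). Exact post model selection inference for marginal screening. \emph{Advances in Neural Information Processing Systems}, 27.
\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika}, 110, 597--614.
\item Schumaker, L. (2007). \emph{Spline Functions: Basic Theory}. Cambridge University Press.
\item Shi, Y., Hao, M., Tang, Y. and Guo, X. (2025). Estimation and inference of high-dimensional partially linear regression models with latent factors. arXiv:2501.06529.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.}, 46, 679--710.
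\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42, 1166--1202.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Van Steen, K. et al. (2005). Genomic screening and replication using the same data set in family-based association testing. \emph{Nature Genetics}, 37, 683--691.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.}, 37, 2178--2201.
\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12, 99--111.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 217--242.
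\end{list}}

\end{document}
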